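# Sharp tolerance conditions and lower bounds for derivative-free residual methods on uniformly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residual algorithm of Batta, La Cruz and Noguera for Lipschitz, strictly monotone equations $F(\mathbf x)=0$ with a solution in the interior of a box. These hypotheses do not ensure convergence. Convergence from every starting point requires that $-F$ does not point out of the box. Under this condition, we characterize the summable line search tolerances $\eta_k$ that give convergence for all uniformly monotone mappings of order $p$. If $p<3$, every positive summable sequence does. If $p=3$, the condition is $\sum\eta_k^{\omega}=\infty$ for all $\omega\in(0,1/2)$. If $p>3$, it is $\sum\sqrt{\eta_k}=\infty$.

For each $p>3$ we construct one planar mapping, with a Lipschitz and almost orthogonal Jacobian, that gives a lower bound for arbitrary step-lengths of either sign and any fixed line search memory. On this mapping DF-SANE, with its usual tolerances, needs at least $\exp(c\,\varepsilon^{3-p})$ iterations to reach a small residual $\varepsilon$. For the algorithm of Batta, La Cruz and Noguera we find the exact worst-case rate when $p>3$ and the tolerances decay polynomially.

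**Keywords:** Nonlinear equations, Derivative-free algorithm, Uniformly monotone mapping, Nonmonotone line search, Lower bound.

## 1 Introduction

We consider the problem

$$\text{find } \mathbf x\in\Omega=\{\mathbf x\in\mathbb R^n:\mathbf l\le\mathbf x\le\mathbf u\}\ \text{ with }\ F(\mathbf x)=0, \tag{1}$$

where $F$ is Lipschitz continuous and strictly monotone, and has a zero in the interior of $\Omega$. The bounds may be infinite, so $\Omega=\mathbb R^n$ is allowed. We call $F$ *uniformly monotone of order* $p\ge2$ if, for some $\mu>0$,

$$\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^p\quad\text{for all }\mathbf x,\mathbf y\in\Omega\text{ with }\|\mathbf x-\mathbf y\|\le1. \tag{2}$$

Order 2 is strong monotonicity. A reaction term $|v|^{p-2}v$ has order $p$.

Residual methods generate iterates of the form

$$\mathbf x_{k+1}=\mathbf x_k-t_kF(\mathbf x_k),\qquad t_k\in\mathbb R. \tag{3}$$

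The best known are SANE [2] and DF-SANE [3], which are based on the Barzilai–Borwein step-length [4]. DF-SANE combines the memory of [5] with the summable tolerances of [6]. With the merit function $\|F\|^2$, its iterates satisfy

$$\|F(\mathbf x_{k+1})\|^2\le\max_{0\le j\le\min\{k,M-1\}}\|F(\mathbf x_{k-j})\|^2+\eta_k, \tag{4}$$

where $M\ge1$ is a fixed integer.

The analysis in [3] produces limit points at which $\langle F,F'F\rangle=0$. Such a point is a solution if the Jacobian is definite there. For related methods, Grapiglia and Chorobura [7] prove evaluation bounds $O(|\log\varepsilon|\varepsilon^{-2})$ for approximate stationarity when the Jacobian is Lipschitz, and $O(|\log\varepsilon|)$ in the strongly monotone case. Meli et al. [8, Theorem 4.3] compute the interval of acceptable step-lengths for a multiplicative version of (4), and the square root of the tolerance appears in their formula. A spectral residual method for monotone systems is also studied in [9].

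Batta, La Cruz and Noguera [1] proposed a feasible residual method for (1), called `rabc_monotone`, which satisfies (4) with $M=1$. Their Theorem 1 asserts convergence for strictly monotone Lipschitz mappings and any positive summable tolerances. That statement is false, and we determine how much of it can be recovered.

First, convergence from every starting point requires the *inward condition*

$$F_i(\mathbf x)\le0\ \text{ if }x_i=l_i,\qquad F_i(\mathbf x)\ge0\ \text{ if }x_i=u_i\qquad(\mathbf x\in\Omega,\ 1\le i\le n). \tag{5}$$

This is Nagumo's invariance condition [10] for the field $-F$, and it is vacuous when $\Omega=\mathbb R^n$.

Second, among problems satisfying (5), the method converges on a whole class exactly when its positive summable tolerances satisfy the following condition (Corollary 1).

| Class of mappings | Necessary and sufficient condition |
|---|---|
| order $2\le p<3$ | none |
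| order $p=3$ | $\sum_k\eta_k^{\omega}=\infty$ for every $\omega\in(0,1/2)$ |
| order $p>3$, or only strictly monotone | $\sum_k\sqrt{\eta_k}=\infty$ |

Third, for $p>3$ no choice of step-lengths avoids the obstruction. We construct one mapping of order $p$ on $\mathbb R^2$ for which every sequence satisfying (3) and (4), and not starting at the solution, obeys

$$\|F(\mathbf x_k)\|\ge c\Big(1+\sum_{j<k}\sqrt{\eta_j}\Big)^{-1/(p-3)}$$

(Theorem 2). The condition number of its Jacobian can be made arbitrarily close to 1.

Fourth, for $p>3$ and $\eta_k=\eta_0(k+1)^{-q}$ with $1<q\le2$, the same mapping attains the exact worst-case rate of `rabc_monotone` under (5) (Theorem 3). The choice $q=(p-1)/(p-2)$ gives the best worst-case order available to any iteration of the form (3). To our knowledge, neither the threshold at $p=3$ nor these lower bounds have appeared before.

Section 2 recalls the method and proves the sufficient conditions. Section 3 contains the construction and the lower bounds, Section 4 the exact rates, and Section 5 some closing comments. The norm is Euclidean, and we write $F_k=F(\mathbf x_k)$ and $\ell_k=\|\mathbf x_{k+1}-\mathbf x_k\|$. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change between occurrences.

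## 2 Description of the method and its convergence

The method of [1] can be stated as follows.

**Algorithm 1** (`rabc_monotone`). Choose $\mathbf x_0\in\operatorname{int}(\Omega)$, $\gamma,\sigma,\upsilon\in(0,1)$, $0<\alpha_0<\alpha_{max}<\infty$, and a positive summable sequence $\{\eta_k\}$. For $k=0,1,\dots$, while $F_k\ne0$:

1. Put $\mathbf d_k=-\alpha_kF_k$. Set $\lambda=1$ if $\mathbf x_k+\mathbf d_k\in\operatorname{int}(\Omega)$, and $\lambda=\upsilon\operatorname{dist}(\mathbf x_k,\partial\Omega)/\|\mathbf d_k\|$ otherwise.
2. Replace $\lambda$ by $\sigma\lambda$ as long as
$$\|F(\mathbf x_k+\lambda\mathbf d_k)\|^2>\|F_k\|^2+\eta_k-\gamma\lambda^2\|F_k\|^2. \tag{6}$$
3. Put $\lambda_k=\lambda$, $\mathbf s_k=\lambda_k\mathbf d_k$, $\mathbf x_{k+1}=\mathbf x_k+\mathbf s_k$, $\mathbf y_k=F_{k+1}-F_k$, and $\alpha_{k+1}=\min\{\alpha_{max},\|\mathbf s_k\|^2/\langle\mathbf s_k,\mathbf y_k\rangle\}$.

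**Assumption 1.** $F$ is monotone and $L$-Lipschitz on $\Omega$, is strictly monotone on $\operatorname{int}(\Omega)$, and has a zero $\mathbf x_*\in\operatorname{int}(\Omega)$.

We say that the algorithm *converges* if it stops at $\mathbf x_*$ or $\mathbf x_k\to\mathbf x_*$.

**Remark 1.** Under Assumption 1, all trial points are interior, and Step 2 terminates because $\eta_k>0$. Since $0<\langle\mathbf s_k,\mathbf y_k\rangle\le L\|\mathbf s_k\|^2$, we have $\alpha_{min}\le\alpha_k\le\alpha_{max}$, where $\alpha_{min}=\min\{\alpha_0,1/L\}$. These facts are in [1]. The iterates satisfy (3) with $t_k=\lambda_k\alpha_k>0$.

Proposition 1 shows that the inward condition cannot be omitted.

**Proposition 1.** *Let $F$ be continuous and suppose that (5) fails. There are $b>0$ and a nonempty open set $U\subset\operatorname{int}(\Omega)$ such that every sequence (3) with $t_k\ge0$ that starts in $U$ and stays in $\Omega$ satisfies $\|F_k\|\ge b$ for all $k$.*

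*Proof.* Suppose that $\hat x_i=l_i$ and $F_i(\hat{\mathbf x})>0$; the other case is symmetric. Choose $\rho,b,b'>0$ such that $b\le F_i\le\|F\|\le b'$ on $\Omega\cap B(\hat{\mathbf x},\rho)$. Let $U=\operatorname{int}(\Omega)\cap B(\hat{\mathbf x},\rho b/(2b'))$. If $\mathbf x_0,\dots,\mathbf x_k$ lie in $B(\hat{\mathbf x},\rho)$, then

$$\sum_{j\le k}\ell_j\le\frac{b'}{b}\big((\mathbf x_0)_i-(\mathbf x_{k+1})_i\big)\le\frac{b'}{b}\big((\mathbf x_0)_i-l_i\big)<\frac\rho2 .$$

Hence $\mathbf x_{k+1}\in B(\hat{\mathbf x},\rho)$, and the claim follows by induction. $\square$

For example, $F(\mathbf x)=(x_1+2x_2,\,2x_1+5x_2)^T$ is strongly monotone, but violates (5) on $[-1,1]^2$ at $(-1,1)^T$.

For the rest of this section Assumption 1 holds. Put $r_k=\|\mathbf x_k-\mathbf x_*\|$, $\kappa=\alpha_{max}^2/\gamma$ and $V_k=r_k^2+\kappa\|F_k\|^2$. Then $r_k^2\le V_k\le(1+\kappa L^2)r_k^2$, and

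$$r_{k+1}^2=r_k^2-2t_k\langle F_k,\mathbf x_k-\mathbf x_*\rangle+\ell_k^2. \tag{7}$$

The accepted step satisfies $\|F_{k+1}\|^2+\ell_k^2/\kappa\le\|F_k\|^2+\eta_k$. This gives an inequality of the usual quasi-Fejér type:

$$V_{k+1}\le V_k-2t_k\langle F_k,\mathbf x_k-\mathbf x_*\rangle+\kappa\eta_k. \tag{8}$$

The next proposition records what a rejected trial point tells us.

**Proposition 2.** *Let $B=(L^2+\gamma/\alpha_{min}^2)/\sigma^2$. If Step 2 reduces $\lambda$ at iteration $k$, then*

$$\eta_k+\frac{2}{t_k}\langle\mathbf s_k,\mathbf y_k\rangle<B\ell_k^2 . \tag{9}$$

*In particular, $\eta_k<B\ell_k^2$ and $\|F_k\|^2-\|F_{k+1}\|^2<B\ell_k^2$.*

*Proof.* The point $\mathbf z=\mathbf x_k+\mathbf s_k/\sigma$ was rejected. Since $\mathbf z-\mathbf x_{k+1}$ is a positive multiple of $-F_k$, monotonicity gives

$$\langle F_k,F(\mathbf z)-F_k\rangle\le\langle F_k,\mathbf y_k\rangle=-\langle\mathbf s_k,\mathbf y_k\rangle/t_k .$$

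Hence $\|F(\mathbf z)\|^2\le\|F_k\|^2-2\langle\mathbf s_k,\mathbf y_k\rangle/t_k+L^2\ell_k^2/\sigma^2$. Comparison with (6) proves (9). The last claim follows from $\|F_k\|^2-\|F_{k+1}\|^2=2\langle\mathbf s_k,\mathbf y_k\rangle/t_k-\|\mathbf y_k\|^2$. $\square$

Proposition 3 describes the only way in which the algorithm can fail under (5).

**Proposition 3.** *Suppose that (5) holds and that Algorithm 1 does not converge. Then $\sum t_k<\infty$, $\sum\ell_k<\infty$, and $\mathbf x_k\to\bar{\mathbf x}\in\operatorname{int}(\Omega)$ with $F(\bar{\mathbf x})\ne0$. Moreover, (9) holds for all large $k$.*

*Proof.* By (8), $V_k$ converges and $\sum t_k\langle F_k,\mathbf x_k-\mathbf x_*\rangle<\infty$. The limit of $V_k$ is positive, so the iterates lie in a compact subset of $\Omega\setminus\{\mathbf x_*\}$. For $\mathbf x$ in this set, the midpoint $\mathbf m$ of $\mathbf x$ and $\mathbf x_*$ is interior, and

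$$\langle F(\mathbf x),\mathbf x-\mathbf x_*\rangle\ge2\langle F(\mathbf m),\mathbf m-\mathbf x_*\rangle>0 .$$

By compactness, $\sum t_k<\infty$ and $\|F_k\|$ is bounded away from $0$ and $\infty$. Thus $\sum\ell_k<\infty$, and $\mathbf x_k\to\bar{\mathbf x}$ with $F(\bar{\mathbf x})\neq0$.

Let $l_i$ be finite and put $b_k=(\mathbf x_k)_i-l_i>0$. By (5) and the Lipschitz condition, $F_i(\mathbf x_k)\le Lb_k$, so $b_{k+1}\ge(1-Lt_k)b_k$. Since $\sum t_k<\infty$, we get $\inf b_k>0$. The upper bounds are treated in the same way, so $\bar{\mathbf x}$ is interior.

The first trial step has length at least $\min\{\alpha_{min}\|F_k\|,\upsilon\operatorname{dist}(\mathbf x_k,\partial\Omega)\}$, which is bounded away from zero. Since $\ell_k\to0$, Step 2 reduces $\lambda$ for all large $k$. $\square$

The case $p=3$ needs a property of the equation $\mathbf z'=-F(\mathbf z)$. By monotonicity, the distance between two solutions is nonincreasing. Applying this to $\mathbf z(t)$ and $\mathbf z(t+h)$ and letting $h\to0$ shows that $\|F(\mathbf z(t))\|$ is nonincreasing. Both facts are classical [11]. Proposition 4 makes the second one quantitative.

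**Proposition 4.** *Let $F$ have order 3, and let $\mathbf z:[0,T]\to\Omega$ solve $\mathbf z'=-F(\mathbf z)$. Suppose that $v=\|F(\mathbf z(0))\|>0$ and $T\le\min\{1/(2L),1/v\}$. Then*

$$v^2-\|F(\mathbf z(T))\|^2\ge\frac{\chi\mu v^3}{16}\,T^2,\qquad\text{where }\ \chi=\min\Big\{\frac12,\frac{3\mu v}{4L^2}\Big\}.$$

*Proof.* Put $h=\chi T$ and $\Delta(t)=\|\mathbf z(t+h)-\mathbf z(t)\|$. We have $\|F(\mathbf z(s))-F(\mathbf z(t))\|\le Lv|s-t|\le v/2$, so $hv/2\le\Delta\le hv\le1$. By (2), $(\Delta^2)'\le-2\mu\Delta^3\le-\mu h^3v^3/4$. Since $T-h\ge T/2$,

$$\Delta(T-h)^2\le h^2v^2-\mu h^3v^3T/8 .$$

On the other hand, the identity $2\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$ gives

$$\Delta(T-h)^2=\iint_{[T-h,T]^2}\langle F(\mathbf z(s)),F(\mathbf z(t))\rangle\,ds\,dt\ \ge\ h^2\|F(\mathbf z(T))\|^2-\frac{L^2v^2h^4}{12}.$$

Therefore $v^2-\|F(\mathbf z(T))\|^2\ge\chi v^2T^2(\mu v/8-L^2\chi/12)$. Finally, $L^2\chi/12\le\mu v/16$. $\square$

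We can now prove the sufficient conditions.

**Theorem 1.** *Suppose that Assumption 1 and (5) hold. Algorithm 1 converges from every $\mathbf x_0\in\operatorname{int}(\Omega)$ in each of the following cases:*

*(a) $\sum\sqrt{\eta_k}=\infty$;*

*(b) $F$ has order $p<3$;*

*(c) $F$ has order 3, and $\sum\eta_k^\omega=\infty$ for every $\omega\in(0,1/2)$.*

*Proof.* Suppose that the algorithm does not converge, so that Proposition 3 applies.

(a) For large $k$ we have $\sqrt{\eta_k}<\sqrt B\,\ell_k$, which contradicts $\sum\ell_k<\infty$.

(b) By (2) and (9), $2\mu\|F_k\|\ell_k^{p-1}<B\ell_k^2$ for large $k$. This is impossible, because $\ell_k\to0$ and $F(\bar{\mathbf x})\neq0$.

(c) Let $S_t$ denote the flow of $-F$. Choose $k_0$ so large that, for $k\ge k_0$, (9) holds and $0<v_1\le\|F_k\|\le v_2$. Increasing $k_0$, we may also assume that $T_0=\sum_{k\ge k_0}t_k\le\min\{1/(2L),1/v_2\}$, and that $S_t\mathbf x_k$ exists in $\operatorname{int}(\Omega)$ for $0\le t\le T_0$ and $k\ge k_0$. The last requirement can be met because $\bar{\mathbf x}$ is interior and the speed is at most $v_2$.

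For $k_0\le i<j$, put $T=\sum_{k=i}^{j-1}t_k$ and $Q=\sum_{k=i}^{j-1}t_k^2$. We have $\|S_{t_k}\mathbf x_k-\mathbf x_{k+1}\|\le Lv_2t_k^2/2$. The flow does not increase distances, so $\|S_T\mathbf x_i-\mathbf x_j\|\le Lv_2Q/2$. Propositions 4 and 2 now give

$$cT^2\le\|F_i\|^2-\|F(S_T\mathbf x_i)\|^2\le\|F_i\|^2-\|F_j\|^2+L^2v_2^2Q\le(B+L^2)v_2^2Q .$$

Since $Q\le T\max_{i\le k<j} t_k$, there is $\zeta\in(0,1)$ such that

$$\max_{i\le k<j}t_k\ge\zeta\sum_{i\le k<j}t_k\qquad\text{for all }k_0\le i<j. \tag{10}$$

We finish as in the proof that a porous subset of the line has dimension less than one (see [12] for these notions). Choose $d\in(0,1)$ with $\varrho=2^{1-d}(1-\zeta)^d<1$. We claim that every block of consecutive indices $k\ge k_0$, with $\sum t_k=T$, satisfies $\sum t_k^d\le T^d/(1-\varrho)$.

Remove the largest term of the block. By (10), the two remaining blocks, possibly empty, have sums with $T_1+T_2\le(1-\zeta)T$. By concavity, $T_1^d+T_2^d\le\varrho T^d$. Induction on the number of terms gives $\sum t_k^d\le T^d+\varrho T^d/(1-\varrho)$, as claimed.

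Hence $\sum t_k^d<\infty$. Since $\eta_k<Bv_2^2t_k^2$ for $k\geq k_0$, we obtain $\sum\eta_k^{d/2}<\infty$, a contradiction. $\square$

**Remark 2.** (i) The proof of [1, Theorem 1] has two gaps. It assumes that every $\lambda_k\neq1$ follows a rejected trial, although $\lambda_k$ may come from Step 1. Also, Proposition 6 of [1] keeps a strict inequality when passing to a limit. Proposition 1 above and Section 3 below show that neither gap can be closed.

(ii) The reaction-diffusion systems of [1, Section 3] have components $F_i(\mathbf v)=\sum_ja_{ij}(\mathbf v)v_j+g_i(v_i)-s_i$, with $a_{ij}\le0$ for $i\neq j$ and nonnegative row sums. They satisfy (5) on $[-b,b]^n$ whenever $g_i(-b)\le s_i\le g_i(b)$ for all $i$. On such a box, under Assumption 1 and strong monotonicity, Theorem 1(b) gives convergence for any positive summable tolerances.

## 3 A planar mapping and lower bounds

The mapping is a rotation plus a small monotone term whose Jacobian vanishes on a product of two Cantor-type sets. The iterates must go around the solution many times. On each turn that brings them closer they must cross this product set, and there only steps of length $O(\sqrt{\eta_k})$ are accepted. Rotations are the standard obstacle to forward steps, and increasing functions whose derivative vanishes on a Cantor set are classical. The construction combines the two.

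Fix $p\ge3$ and an integer $N\ge2000$. Put

$$\beta=\frac{p-3}{2},\qquad\delta=2N^{-2},\qquad w_j=N^{-1-(1+\beta)j},\qquad\mathcal C_j=\big(\mathbb Z+\tfrac12\big)N^{-j}\quad(j\ge1).$$

A *gap of level* $j$ is an open interval of radius $w_j$ centered at a point of $\mathcal C_j$. Let $K\subset\mathbb R$ be the complement of the union of all gaps. Define an odd function $g$ by

$$g(0)=0,\qquad g'(\xi)=\sup_{j\ge1}\ \max\{0,\ w_j-\operatorname{dist}(\xi,\mathcal C_j)\}.$$

With $\mathbf a_1=(0,1)^T$, $\mathbf a_2=(1/2,\sqrt3/2)^T$ and $J\mathbf x=(x_2,-x_1)^T$, set

$$F(\mathbf x)=J\mathbf x+G(\mathbf x),\qquad G(\mathbf x)=\sum_{i=1}^2g(\langle\mathbf a_i,\mathbf x\rangle)\,\mathbf a_i. \tag{11}$$

Finally, let $Z=\{\mathbf x\in\mathbb R^2:\langle\mathbf a_1,\mathbf x\rangle\in K,\ \langle\mathbf a_2,\mathbf x\rangle\in K\}$.

**Proposition 5.** *The following statements hold.*

*(i) $G'$ is symmetric positive semidefinite, is 2-Lipschitz, has norm at most $\delta$, and vanishes on $Z$. In particular, $(1-\delta)\|\mathbf x-\mathbf y\|\le\|F(\mathbf x)-F(\mathbf y)\|\le(1+\delta)\|\mathbf x-\mathbf y\|$.*

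*(ii) A gap of level $j$ meets $[0,X]$ only if $N^{-j}<4X$. If $p>3$, the lengths of the gaps meeting $[0,X]$ sum to at most $CX^{1+\beta}$.*

*(iii) $F$ is strictly monotone and has order $p$ on $\mathbb R^2$. Moreover, $F(0)=0$ and $\|G(\mathbf x)\|\le C\|\mathbf x\|^{p-1}$.*

*Proof.* The function $g'$ is 1-Lipschitz, takes values in $[0,N^{-2}]$, and vanishes on $K$. This gives (i).

Since $w_j\le N^{-j}/4$, a gap of level $j$ meets $[0,X]$ only if $N^{-j}<4X$. In that case at most $XN^j+3/4\le4XN^j$ gaps of level $j$ do so. Summing $8XN^jw_j$ over these levels proves (ii).

The tent function on a gap of level $j$ has integral $w_j^2$. Therefore

$$g(X)\le\sum_{j:\,N^{-j}<4X}4XN^jw_j^2\le CX^{2+2\beta}=CX^{p-1},$$

which bounds $G$. For $0<h\le1$, let $j\ge1$ be least with $2N^{-j}\le h$, so that $N^{-j}\ge h/(2N)$. Every interval of length $h$ contains a gap of level $j$. Hence $g(\xi+h)-g(\xi)\ge w_j^2\ge ch^{p-1}$ for all $\xi$. As $J$ is skew-symmetric, for $\|\mathbf x-\mathbf y\|\le1$ we obtain

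$$\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge c\sum_{i=1}^2|\langle\mathbf a_i,\mathbf x-\mathbf y\rangle|^p\ge\mu\|\mathbf x-\mathbf y\|^p .$$

Strict monotonicity on all of $\mathbb R^2$ holds because $g$ is strictly increasing. $\square$

For the rest of this section, $\{\mathbf x_k\}$ is any sequence satisfying (3) and (4) for the mapping (11), with $\mathbf x_0\ne0$. The numbers $\eta_k\ge0$ are arbitrary and may depend on the iterates.

Minimizing over $t\in\mathbb R$ shows that, for $\mathbf x\neq0$,

$$\|\mathbf x-tF(\mathbf x)\|^2\ge\|\mathbf x\|^2-\frac{\langle G(\mathbf x),\mathbf x\rangle^2}{\|F(\mathbf x)\|^2}\ge\|\mathbf x\|^2-2\|G(\mathbf x)\|^2\ge\frac{\|\mathbf x\|^2}{4}. \tag{12}$$

Let $\mathbf x(\tau)$, $\tau\ge0$, be the piecewise affine path with $\mathbf x(k)=\mathbf x_k$. By (12) it avoids the origin. We may therefore write $\mathbf x(\tau)=r(\tau)(\cos\theta(\tau),\sin\theta(\tau))^T$ with $\theta$ continuous and real-valued.

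Proposition 6 says that the radius can decrease only through a net advance of the angle, whatever the signs of the steps.

**Proposition 6.** *There is a constant $C_0$ such that, with $\bar H(r)=\min\{2\delta,C_0r^{p-2}\}$,*

$$r(\tau')\ge r(\tau)\exp\big(-\Delta\,\bar H(r(\tau))\big)$$

*whenever $\tau\le\tau'$, $\Delta\ge0$ and $\theta(\tau')\le\theta(\tau)+\Delta$.*

*Proof.* In the polar frame $(\mathbf e_r,\mathbf e_\theta)$, write $-F=r(\psi_\theta\mathbf e_\theta-\psi_r\mathbf e_r)$. Then $\psi_\theta=1-\langle G,\mathbf e_\theta\rangle/r\ge1-\delta$ and $\psi_r=\langle G,\mathbf e_r\rangle/r\ge0$. Put $\rho=\ln r$. By Proposition 5, $H=\psi_r/\psi_\theta$ is a $C^1$ function of $(\rho,\theta)$, and $0\le H\le\bar H(r)$ for a suitable $C_0$.

On step $k$ the velocity is $\mathbf v=-t_kF_k$. Let $\mathbf y=\mathbf x_k+s\mathbf v$ with $0\le s\le1$. Using $\det(\mathbf v,F_k)=0$ and $\det(\mathbf v,J\mathbf v)=-\|\mathbf v\|^2$, we find

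$$\det(\mathbf v,-F(\mathbf y))=-\det\big(\mathbf v,\ sJ\mathbf v+G(\mathbf y)-G(\mathbf x_k)\big)\ge s(1-\delta)\|\mathbf v\|^2\ge0 .$$

The left side equals $r^2(\psi_\theta\rho'+\psi_r\theta')$. Thus, except at integer times,

$$\rho'+H(\rho,\theta)\,\theta'\ge0. \tag{13}$$

Let $\hat\rho:\mathbb R\to\mathbb R$ solve $\hat\rho\,'(\vartheta)=-H(\hat\rho(\vartheta),\vartheta)$ with $\hat\rho(\theta(\tau))=\rho(\tau)$. This solution exists globally because $H$ is bounded. The function $D=\rho-\hat\rho\circ\theta$ vanishes at $\tau$. By (13) and the local Lipschitz continuity of $H$, it satisfies $D'\ge-A|D|$ almost everywhere on $[\tau,\tau']$, for some finite $A$. Gronwall's inequality gives $D\ge0$ there. Since $\hat\rho$ is nonincreasing and $\bar H$ is nondecreasing,

$$\rho(\tau')\ge\hat\rho(\theta(\tau'))\ge\hat\rho(\theta(\tau)+\Delta)\ge\rho(\tau)-\Delta\,\bar H(r(\tau)).\qquad\square$$

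The next proposition shows that, near the solution, the memory in (4) does not permit long steps across $Z$.

**Proposition 7.** *If the segment $[\mathbf x_k,\mathbf x_{k+1}]$ contains a point $\mathbf z\in Z$ with $\|\mathbf z\|\le2^{-M-5}/M$, then $\ell_k\le2\sqrt{\eta_k}$.*

*Proof.* Let the maximum in (4) be attained at $\mathbf x_i$, so that $k-M<i\le k$. Put $D=\sum_{m=i}^k\ell_m$. For $i\le m\le k$, (12) gives $\|\mathbf x_m\|\le2^M\|\mathbf z\|$, and hence $\|F_m\|\le1/(16M)$. The segments of these steps lie within distance $D$ of $\mathbf z$, so $\|G'\|\le2D$ on them. Since $J(\mathbf x_{m+1}-\mathbf x_m)$ is orthogonal to $F_m$,

$$\|F_{m+1}\|^2-\|F_m\|^2=\|F_{m+1}-F_m\|^2+2\langle F_m,G(\mathbf x_{m+1})-G(\mathbf x_m)\rangle\ge\frac{\ell_m^2}{2}-\frac{D\ell_m}{4M}.$$

Summing over $m$ and using $D^2\le M\sum_{m=i}^k\ell_m^2$, we obtain $\eta_k\ge\frac14\sum_{m=i}^k\ell_m^2\ge\ell_k^2/4$. $\square$

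We now divide the path into turns. If the angle takes the value $\vartheta\ge\theta(0)$, let $\tau(\vartheta)$ be the first time it does so, and put $\mathbf z(\vartheta)=\mathbf x(\tau(\vartheta))$. The function $\tau(\cdot)$ is strictly increasing. Let $\vartheta_0$ be the least number at least $\theta(0)$ that is congruent to $\pi/12$ modulo $2\pi$, and put

$$\vartheta_m=\vartheta_0+2\pi m,\qquad R_m=\|\mathbf z(\vartheta_m)\|,\qquad I_m=[\vartheta_m,\vartheta_m+\pi/12].$$

Let $\mathcal K_m$ be the set of $k$ such that $\tau(\vartheta)\in[k,k+1]$ for some $\vartheta\in I_m$. The angle varies by less than $\pi$ along a segment, so the sets $\mathcal K_m$ are pairwise disjoint. Define

$$d=1\quad\text{if }p>3,\qquad\qquad d=\frac{\ln(N-1028)}{\ln N}\quad\text{if }p=3.$$

Proposition 8 bounds from below the tolerance used by a turn that reduces the radius.

**Proposition 8.** *Suppose that $p>3$, or that $p=3$ and all $t_k\ge0$. There are $\bar r,c>0$, depending only on $p,N,M$, with the following property. If $\vartheta_{m+1}$ is attained and $R_{m+1}<R_m\le\bar r$, then*

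$$\sum_{k\in\mathcal K_m}\eta_k^{d/2}\ge cR_m .$$

*Proof.* Take $\bar r\le2^{-M-6}/M$. Since $e^{4\pi\delta}\le2$, Proposition 6 gives

$$R_m/2\le\|\mathbf z(\vartheta)\|\le2R_{m+1}<2R_m\qquad(\vartheta\in I_m).$$

In particular, Proposition 7 applies to any of these points that lies in $Z$. Put

$$\xi_i=\langle\mathbf a_i,\mathbf z(\vartheta)\rangle=\|\mathbf z(\vartheta)\|\sin(\vartheta+\phi_i),\qquad\phi_1=0,\quad\phi_2=\pi/6 .$$

On $I_m$ we have $\sin(\vartheta+\phi_i)\ge1/4$, $\cos(\vartheta+\phi_i)\ge1/2$, and $\xi_i\in[0,2R_m]$.

*Case $p>3$.* For $\vartheta<\vartheta'$ in $I_m$, Proposition 6 gives $\|\mathbf z(\vartheta')\|\ge(1-2\delta(\vartheta'-\vartheta))\|\mathbf z(\vartheta)\|$. Hence

$$\xi_i(\vartheta')-\xi_i(\vartheta)\ge\|\mathbf z(\vartheta)\|\big(\tfrac12-2\delta\big)(\vartheta'-\vartheta)\ge\frac{R_m}{8}(\vartheta'-\vartheta). \tag{14}$$

So the preimage under $\xi_i$ of an interval of length $w$ is an interval of length at most $8w/R_m$. By Proposition 5(ii), the set of $\vartheta\in I_m$ with $\mathbf z(\vartheta)\notin Z$ has measure at most $CR_m^\beta$. If $\bar r$ is small enough, its complement $E$ in $I_m$ has measure at least $\pi/24$.

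By (14), the set of $\vartheta\in I_m$ with $\tau(\vartheta)\in[k,k+1]$ has diameter at most $8\ell_k/R_m$. If this set meets $E$, then $\ell_k\le2\sqrt{\eta_k}$ by Proposition 7. These sets cover $E$, so

$$\frac{\pi}{24}\le\frac{16}{R_m}\sum_{k\in\mathcal K_m}\sqrt{\eta_k}.$$

*Case $p=3$.* Along a step with $t_k>0$ and velocity $\mathbf v$, we have $\det(\mathbf x(\tau),\mathbf v)=\det(\mathbf x_k,\mathbf v)>0$, so the angle strictly increases. Thus the points $\mathbf z(\vartheta)$, $\vartheta\in I_m$, form an arc of the path. Parametrize this arc by arclength on $[0,\Lambda]$, where $\Lambda\ge\pi R_m/24\ge R_m/8$.

Its unit tangent $v_r\mathbf e_r+v_\theta\mathbf e_\theta$ has $v_\theta>0$, and $v_r\ge-2\delta$ by (13). The derivative of $\xi_i$ with respect to arclength is $v_r\sin(\vartheta+\phi_i)+v_\theta\cos(\vartheta+\phi_i)$. It is at least $(v_r+v_\theta)/4$ if $v_r\ge0$, and at least $(1-2\delta)/2-2\delta$ otherwise. Consequently $1/4\le\xi_i'\le1$ almost everywhere.

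Put $\Lambda_j=N^{-j-1}/64$. Call a closed subinterval of $[0,\Lambda]$ *$j$-good* if it has length $\Lambda_j$ and, on it, both $\xi_1$ and $\xi_2$ avoid all gaps of level at most $j$. Let $j_0\ge0$ be the largest integer with $N^{-j_0}\ge8R_m$. Then $R_m/(8N)\le\Lambda_{j_0}\le\Lambda$, and $[0,\Lambda_{j_0}]$ is $j_0$-good by Proposition 5(ii).

Split a $j$-good interval into $N$ equal parts. Its image under $\xi_i$ has length at most $\Lambda_j$, and so meets at most one gap of level $j+1$. That gap has length $2N^{-j-2}=128\Lambda_{j+1}$. Its preimage has length at most $512\Lambda_{j+1}$ and meets at most $514$ parts. Hence at least $N-1028$ parts are $(j+1)$-good.

Starting from $[0,\Lambda_{j_0}]$, keep exactly $N-1028$ good parts of each retained interval at every stage. The intersection $E$ of all stages consists of parameters of points of $Z$. We apply the mass distribution argument [12]. Let $\mathbb P$ be the probability measure on $E$ that gives each retained interval of length $\Lambda_j$ the mass $(N-1028)^{j_0-j}=(\Lambda_j/\Lambda_{j_0})^d$.

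For $j\ge j_0$, an interval of length $\ell\in(\Lambda_{j+1},\Lambda_j]$ meets at most three retained intervals of length $\Lambda_j$. It follows that every interval of length $\ell$ has mass at most $3(N\ell/\Lambda_{j_0})^d$. The steps in $\mathcal K_m$ cover the arc, and those that meet $E$ have length at most $2\sqrt{\eta_k}$. Therefore

$$1\le3\,(2N/\Lambda_{j_0})^d\sum_{k\in\mathcal K_m}\eta_k^{d/2},$$

and the sum is at least $cR_m^d\ge cR_m$. $\square$

Theorem 2 is our main lower bound.

**Theorem 2.** *Let $F$ be the mapping (11), and let $\{\mathbf x_k\}$ satisfy (3) and (4) with $\mathbf x_0\neq0$ and $\eta_k\ge0$. There are $c,C>0$, depending only on $p,N,M$ and $\|\mathbf x_0\|$, such that the following hold for all $k$.*

*(a) If $p>3$, then*
$$\|F_k\|\ge c\Big(1+\sum_{j<k}\sqrt{\eta_j}\Big)^{-1/(p-3)}.$$

*(b) If $p=3$ and all $t_j\ge0$, then*
$$\|F_k\|\ge c\exp\Big(-C\sum_{j<k}\eta_j^{d/2}\Big).$$

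*(c) Even without (4), $\|F_k\|\ge c\,(k+1)^{-1/(2(p-2))}$.*

*Proof.* Since $\|F_k\|\ge(1-\delta)\|\mathbf x_k\|$, it suffices to bound $\|\mathbf x_k\|$. For (a) and (b), define the nonincreasing function

$$\Phi(r)=\int_{\min\{r,\bar r/2\}}^{\bar r/2}s^{2-p}\,ds .$$

We claim that, whenever $\vartheta_{m+1}$ is attained,

$$\Phi(R_{m+1})-\Phi(R_m)\le C\sum_{k\in\mathcal K_m}\eta_k^{d/2}. \tag{15}$$

By Proposition 6, $R_{m+1}\ge R_m/2$ and $R_m-R_{m+1}\le2\pi C_0R_m^{p-1}$. If $R_{m+1}\ge R_m$ or $R_m>\bar r$, the left side of (15) is nonpositive. Otherwise it is at most $2\pi C_0R_m^{p-1}(R_m/2)^{2-p}=CR_m$, and Proposition 8 gives (15).

Fix $k$. If $\vartheta_0$ is not attained on $[0,k]$, then $\|\mathbf x_k\|\ge\|\mathbf x_0\|/2$ by Proposition 6. Otherwise, let $m$ be the last index with $\tau(\vartheta_m)\le k$. The same proposition gives $\|\mathbf x_k\|\ge R_m/2$ and $R_0\ge\|\mathbf x_0\|/2$. The sets $\mathcal K_0,\dots,\mathcal K_{m-1}$ are disjoint subsets of $\{0,\dots,k-1\}$, so we may sum (15). In both cases,

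$$\Phi(2\|\mathbf x_k\|)\le\Phi(\|\mathbf x_0\|/2)+C\sum_{j<k}\eta_j^{d/2}.$$

Evaluating $\Phi$ proves (a) and (b).

For (c), put $b_k=\|\mathbf x_k\|^2$. By (12), $b_{k+1}\ge\max\{b_k/4,\ b_k-Cb_k^{p-1}\}$. The mean value theorem gives $b_{k+1}^{2-p}-b_k^{2-p}\le C$, and summation finishes the proof. $\square$

Combining Theorems 1 and 2 gives the characterization announced in the introduction.

**Corollary 1.** *Fix the parameters of Algorithm 1, including a positive summable sequence $\{\eta_k\}$, and fix $p\geq 2$. Consider the statement that the algorithm converges from every interior starting point, for every problem (1) of order $p$ that satisfies Assumption 1 and (5).*

*(a) If $p<3$, the statement is always true.*

*(b) If $p=3$, it is true if and only if $\sum\eta_k^\omega=\infty$ for every $\omega\in(0,1/2)$.*

*(c) If $p>3$, it is true if and only if $\sum\sqrt{\eta_k}=\infty$. The same holds when no order is assumed.*

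*Proof.* Sufficiency is Theorem 1. For necessity, take $\Omega=\mathbb R^2$ and the mapping (11). If $p>3$ and $\sum\sqrt{\eta_k}<\infty$, Theorem 2(a) gives $\inf\|F_k\|>0$ for every $\mathbf x_0\ne0$. If $p=3$ and $\sum\eta_k^\omega<\infty$ for some $\omega<1/2$, choose $N$ so large that $d\ge2\omega$. Then $\sum\eta_k^{d/2}<\infty$, and Theorem 2(b) gives the same conclusion. $\square$

**Remark 3.** (i) The tolerances used in [1] decay geometrically. With them, Algorithm 1 fails to converge on (11) from every nonzero starting point, for every $p\ge3$.

(ii) DF-SANE uses $\eta_k=\|F_0\|/(1+k)^2$ in [3]. For $p>3$, Theorem 2(a) then gives $\|F_k\|\ge c(\ln(k+2))^{-1/(p-3)}$. Reaching a sufficiently small residual $\varepsilon$ takes at least $\exp(c\,\varepsilon^{3-p})$ iterations, whatever rule selects $t_k$.

(iii) The equation itself is easy to solve. The extragradient step [13], $\mathbf x^+=\mathbf x-\frac12F(\mathbf x-\frac12F(\mathbf x))$, differs from $(\frac34I-\frac12J)\mathbf x$ by at most $2\delta\|\mathbf x\|$. Hence $\|\mathbf x^+\|\le0.91\|\mathbf x\|$.

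## 4 Exact rates for polynomial tolerances

Small tolerances force short steps. Large tolerances let the line search accept steps that move away from the solution. The following theorem gives the exact balance between these effects.

**Theorem 3.** *Let $p>3$ and $\eta_k=\eta_0(k+1)^{-q}$, with $\eta_0>0$ and $1<q\le2$. Put*

$$\nu=\min\Big\{\frac{2-q}{2(p-3)},\ \frac{q}{2(p-1)}\Big\},\qquad\varepsilon_k=\begin{cases}(k+2)^{-\nu},&q<2,\\[2pt](\ln(k+2))^{-1/(p-3)},&q=2.\end{cases}$$

*(a) If Assumption 1 and (5) hold and $F$ has order $p$, then every run of Algorithm 1 satisfies $\|F_k\|\le L\|\mathbf x_k-\mathbf x_*\|\le C\varepsilon_k$.*

*(b) For the mapping (11) on $\Omega=\mathbb R^2$, every run with $\mathbf x_0\ne0$ satisfies $\|F_k\|\ge c\,\varepsilon_k$.*

*The constants may depend on the problem, the parameters and the starting point.*

*Proof.* We may assume that the run is infinite. By Theorem 1(a), $\mathbf x_k\to\mathbf x_*$. So there is $k_0$ such that, for $k\ge k_0$, Step 1 sets $\lambda=1$, $r_k\le1$ and $\eta_k\le1$. Proposition 2 then gives

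$$\ell_k\ge\min\big\{\alpha_{min}\|F_k\|,\ \sqrt{\eta_k/B}\big\}\qquad(k\ge k_0). \tag{16}$$

(a) By (16) and $\|F_k\|\le Lr_k$, we have $t_k\ge c\min\{1,\sqrt{\eta_k}/r_k\}$. Together with (2) and (8), this gives, for some $c_1>0$,

$$V_{k+1}\le V_k-2c_1\min\big\{\sqrt{V_k},\sqrt{\eta_k}\big\}\,V_k^{(p-1)/2}+\kappa\eta_k\qquad(k\ge k_0).$$

Fix $k>i\ge k_0$. Let $W=A\eta_i^{1/(p-1)}$, where $A\ge1$ is a constant with $c_1A^{(p-1)/2}\ge\kappa$. Consider $j\ge i$, and note that $\eta_j\le\eta_i\le W$. If $V_j<W$, then $V_{j+1}\le(1+\kappa)W$. If $V_j\ge W$, then $c_1\sqrt{\eta_j}\,V_j^{(p-1)/2}\ge\kappa\eta_j$, and so

$$V_{j+1}\le V_j-c_1\sqrt{\eta_j}\,V_j^{(p-1)/2}. \tag{17}$$

Thus, if $V_j<W$ for some $j\in[i,k)$, then $V_k\le(1+\kappa)W$. Otherwise (17) holds throughout $[i,k)$, and convexity gives

$$V_{j+1}^{-(p-3)/2}\ge V_j^{-(p-3)/2}+\tfrac{p-3}{2}\,c_1\sqrt{\eta_j}.$$

In either case,

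$$r_k\le C\,\eta_i^{1/(2(p-1))}+C\Big(\sum_{j=i}^{k-1}\sqrt{\eta_j}\Big)^{-1/(p-3)}.$$

For large $k$, take $i=\lfloor k/2\rfloor$ if $q<2$ and $i=\lfloor\sqrt k\rfloor$ if $q=2$. This proves (a).

(b) Theorem 2(a) settles $q=2$. For $q<2$ it gives $\|F_k\|\ge c(k+2)^{-(2-q)/(2(p-3))}$. It remains to show that $r_k\ge c\,\eta_k^{1/(2(p-1))}$.

By (16), (7) and Proposition 5, there are $c_2,C_2>0$ such that, for $k\ge k_0$,

$$\ell_k\ge c_2\min\{r_k,\sqrt{\eta_k}\},\qquad r_{k+1}^2\ge r_k^2+\ell_k\big(\ell_k-C_2r_k^{p-1}\big).$$

Increase $k_0$ so that $C_2r_k^{p-1}\le c_2r_k$ for $k\ge k_0$, and put $b_k=\frac12(c_2\sqrt{\eta_k}/C_2)^{1/(p-1)}$. If $r_k\le2b_k$, the two inequalities give $r_{k+1}\ge r_k$. If $r_k>2b_k$, then (12) gives $r_{k+1}>b_k\ge b_{k+1}$. By induction, $r_k\ge\min\{r_{k_0},b_k\}$ for all $k\ge k_0$. Since no iterate is zero, the required bound follows. $\square$

The exponent $\nu$ is largest at $q=(p-1)/(p-2)$, where it equals $1/(2(p-2))$. By Theorem 2(c), no iteration of the form (3) has a better worst-case order on this class, with or without a line search.

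## 5 Final remarks

The convergence theory of residual methods usually asks only that the tolerances be summable. From order 3 onward, their rate of decay decides whether `rabc_monotone` converges on the whole class. For $p=4$, for instance, and under (5), the worst-case residual has order $k^{-1/4}$ when $\eta_k=(k+1)^{-3/2}$ and order $1/\ln k$ when $\eta_k=(k+1)^{-2}$. It need not tend to zero when $\eta_k=(k+1)^{-q}$ with $q>2$. Any exponent $q\in(1,2)$ gives convergence under Assumption 1 and (5), and a polynomial rate for every order $p>3$, without knowledge of $p$.

These results are asymptotic and concern worst cases, so they are consistent with the good numerical behavior reported in [1]. The upper bounds are proved only for Algorithm 1. The lower bounds do not cover methods that add hyperplane projections or secant acceleration to (3). The exact rates for $2<p\le3$, and the effect of negative step-lengths when $p=3$, are not determined here.
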